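\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\bth}{\bar{\theta}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{The power of the gradient test at small significance levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed level, the second order local powers of the likelihood ratio, Wald, score and gradient tests admit no uniform ranking. We let the level $\alpha$ tend to zero, with $\log(1/\alpha)=o(n)$, in regular models for $n$ independent and identically distributed continuous observations, the nuisance parameter ranging over a compact set. With its exact critical value and in an explicit parameterization, the gradient test is asymptotically most powerful against local alternatives whenever $\log(1/\alpha)=o(n^{4/5})$. In curved models the Wald and score tests with expected information lose this property at $n^{2/3}$. Under a non-degeneracy condition, we prove a lower bound, with the best constant, for the power loss of every test that depends only on the two maximum likelihood estimators and the restricted score. The constant is a torsion coefficient of the model. When it is positive, no such test improves the exponent $4/5$. For a scalar parameter we give a parameterization in which the equal-tailed gradient test attains the bound.
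\end{abstract}

\section{Introduction}

The gradient statistic of \cite{Terrell2002} competes with the likelihood ratio ($LR$), Wald ($W$) and score ($S_R$) statistics. Continuing the work of \cite{Hayakawa1975} and \cite{HarrisPeers1980}, \cite{LF2012} expanded its power under Pitman alternatives to order $n^{-1/2}$, and concluded that none of the four tests is uniformly best. They suggested improving the gradient test by a change of parameterization, by a bias correction of the estimator, or by a correction for local bias. A Bartlett-type correction was later obtained by \cite{Vargas2013}. We ask how much can be gained by all modifications of this kind.

Let $x_1,\ldots,x_n$ be independent observations with common density $\pi(x\mid\theta)$, where $\theta=(\theta_1^\top,\theta_2^\top)^\top$ lies in an open set $\Theta\subset\mathbb{R}^p$ and $\theta_1$ has dimension $q$, $0\le q<p$. The null hypothesis is $\mathcal{H}_0:\theta_2=\theta_{20}$. Write $\ell$ for the log-likelihood, $U$ for its gradient, and $\hth$ and $\tth$ for the unrestricted and restricted maximum likelihood estimators. The gradient statistic is
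\[
S_T=U(\tth)^\top(\hth-\tth).
\]
We say that a test, possibly randomized, is of \emph{Wald type} if it depends on the data only through $\hth$, of \emph{score type} if it depends only on $(\tth,U(\tth))$, and of \emph{gradient type} if it depends only on $(\hth,\tth,U(\tth))$. The dependence may be any measurable one, and may change with $n$ and with the level. The first two classes contain the tests based on $W$ and $S_R$, which we always compute with expected information. The third contains the gradient test in every parameterization, with or without the bias correction of \cite{CoxSnell1968}, a Bartlett-type correction or a parametric bootstrap. It also contains every combination of $S_T$, $W$ and $S_R$.

At a fixed level, the comparison of tests has been carried to order $n^{-1}$, where the curvature $\gamma$ of \cite{Efron1975} appears; see \cite{Amari1985}, \cite{Kakizawa2013} and \cite{Kumon2014}. We let the level $\alpha_n$ tend to zero, following \cite{Kallenberg1983}. The likelihood ratio test is known to behave well at such levels \citep{Kallenberg1978}. The closest earlier result is that of \cite{Kallenberg1981}: in curved exponential families, the shortcoming of the locally most powerful test has order $n^{-1}|\log\alpha_n|^{3/2}$. Curvature has a similar role in large deviations of the maximum likelihood estimator \citep{Fu1982}. We know of no corresponding result for the gradient test.

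Our results hold under the regularity assumptions (A1)--(A3) of Section~2, with the level controlled on a compact part of the null hypothesis. Put $z=\Phi^{-1}(1-\alpha_n)$, where $\Phi$ is the standard normal distribution function, and let $\mu$ be the standardized distance of a local alternative from $\mathcal{H}_0$. The power envelope is $\Phi(\mu-z)+o(1)$. We show that, in non-degenerate models, the best power of a test of gradient type is
\[
\Phi\Bigl(\mu-z-\frac{\{\tau^2+o(1)\}\mu^5}{288n^2}\Bigr)+o(1),
\]
where $\tau$ measures the torsion of the model (Theorem~\ref{main}). For tests of Wald or score type the subtracted term is at least $\{\gamma^2+o(1)\}\mu^3/(8n)$, which is Kallenberg's rate. In a suitable parameterization, and with its exact critical value, the gradient test itself attains the envelope whenever $\log(1/\alpha_n)=o(n^{4/5})$ (Theorem~\ref{compare}). Hence, if $\gamma>0$ and $n^{2/3}\ll\log(1/\alpha_n)\ll n^{4/5}$, it is asymptotically never worse than the Wald and score tests against local alternatives, and its power can tend to one while theirs tend to zero. If $\tau>0$, no modification within the class goes beyond $n^{4/5}$. We then find an optimal parameterization for one-parameter families (Theorem~\ref{scalar}), and end with some remarks.

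\section{Notation and preliminaries}

Let $l_\theta=\log\pi(\cdot\mid\theta)$ and $s_\theta=\partial l_\theta$, where $\partial$ denotes differentiation in $\theta$. We write $P_\theta g$ for the expectation of $g(x_1)$, $\Pn g$ for the sample mean of $g$, $K=P_\theta s_\theta s_\theta^\top$ and $K_{22.1}=K_{22}-K_{21}K_{11}^{-1}K_{12}$. Fix a compact subset $N$ of $\Theta_0=\{\theta\in\Theta:\theta_2=\theta_{20}\}$. A test has level $\alpha_n$ if its rejection probability is at most $\alpha_n$ on $N$. Throughout,
\[
z=\Phi^{-1}(1-\alpha_n)\to\infty,\qquad z^2=o(n).
\]
Recall that $\alpha_n\asymp z^{-1}e^{-z^2/2}$. The letters $c$ and $C$ denote positive constants. We assume the following.
\begin{itemize}
\item[(A1)] The sample space $\mathcal{X}$ is a connected open subset of a Euclidean space, and the Lebesgue density $\pi$ is positive and $C^\infty$ on $\mathcal{X}\times\Theta$.
\item[(A2)] $K$ is positive definite. Each point of $\Theta$ has a neighbourhood $B$ such that, for every $j\ge1$ and some $c_j>0$, $\sup_{t\in B}P_t\exp(c_j\sup_{\theta\in B}|\partial^jl_\theta|)<\infty$.
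\item[(A3)] For every $\eta>0$ there is $c>0$ with $\sup_{\theta\in N}\Pr_\theta(|\hth-\theta|+|\tth-\theta|>\eta)=O(e^{-cn})$.
\end{itemize}
Assumption (A2) justifies all differentiations under the integral sign below.

For $\theta$ near $N$, let $\bth(\theta)$ be the nearby point $u\in\Theta_0$ that minimizes $P_\theta(l_\theta-l_u)$, and let $D(\theta)$ be the minimum. The first block of $P_\theta s_{\bth(\theta)}$ vanishes; call the second block $m(\theta)$. These functions are smooth by the implicit function theorem. With $\epsilon=\theta_2-\theta_{20}$ and $K$ evaluated at $\bth(\theta)$,
\begin{equation}\label{mD}
m(\theta)=K_{22.1}\epsilon+O(|\epsilon|^2),\qquad
2D(\theta)=\epsilon^\top K_{22.1}\epsilon+O(|\epsilon|^3).
\end{equation}

A \emph{direction} is a pair $(\theta^*,v)$ with $\theta^*\in N$, $v^\top Kv=1$ and $(Kv)_1=0$, where $K=K(\theta^*)$. Given alternatives $\theta_n$, put
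\[
\bth_n=\bth(\theta_n),\qquad \delta=\{2D(\theta_n)\}^{1/2},\qquad \mu=\sqrt n\,\delta .
\]
We call $(\theta_n)$ a \emph{local sequence} if $\theta_n$ tends to a point $\theta^*$ interior to $N$ relative to $\Theta_0$, $\mu\to\infty$, and $(\theta_n-\bth_n)/\delta$ has a limit $v$. Then $(\theta^*,v)$ is a direction. The limit $v$ always exists along a subsequence. If $\mu$ stays bounded, every test of level $\alpha_n$ has vanishing power, by contiguity. The power of a test at $\theta_n$ is denoted by $\Pi_n$.

For a direction, with all quantities evaluated at $\theta^*$ and distances taken in $L^2(P_{\theta^*})$, define
\begin{equation}\label{gt}
\gamma=\operatorname{dist}\bigl(\partial^2l(v,v),\ \operatorname{span}\{1,s\}\bigr),\qquad
\tau=\operatorname{dist}\bigl(\partial^3l(v,v,v),\ \operatorname{span}\{1,s,(\partial^2l)v\}\bigr).
\end{equation}
Here the span of a vector means the span of its components. The direction is \emph{non-degenerate} if the $2p+1$ functions $1,s,(\partial^2l)v$ are linearly independent, which implies $\gamma>0$. By the chain rule these notions do not depend on the parameterization. If $p=1$, then $\gamma$ is Efron's curvature and non-degeneracy means $\gamma>0$.

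The third derivative enters through the trapezoidal rule
\begin{equation}\label{trap}
l_t-l_u=\tfrac12(t-u)^\top(s_t+s_u)-\tfrac12\int_0^1y(1-y)\,\partial^3l_{u+y(t-u)}(t-u,t-u,t-u)\,dy .
\end{equation}
Since $U(\hth)=0$, the statistic $S_T$ is the trapezoidal approximation to $LR$; compare the geometric descriptions in \cite{Muggeo2014}.

Fix $\theta^*\in N$ and a closed ball $B$ centred at $\theta^*$, so small that (A2) holds on $B$ and $-P_t\partial^2l_\theta\ge cI$ for $t,\theta\in B$. Let $\mathcal{V}$ be the span of $1$ and the derivatives of $l$ of orders $1,2,3$ at $\theta^*$, and let $\var$ denote variance under $P_{\theta^*}$. For $t\in B$ put
\[
a(t)=\max_{1\le j\le4}\sup_{\theta\in B}|(\Pn-P_t)\partial^jl_\theta|,\qquad
Y(t)=\sup\{(\Pn-P_t)g:\ g\in\mathcal{V},\ \var g\le1\}.
\]
Both functions are Lipschitz with non-random constants, and $Y(t)\le Ca(t)$. By the Sobolev inequality, $a(t)$ is at most a constant times an average of the variables $|(\Pn-P_t)\partial^jl_\theta|$ over $\theta\in B$ and $1\le j\le p+5$. Jensen's inequality and (A2) give $E_te^{n\lambda a(t)}\le Ce^{Cn\lambda^2}$ for small $\lambda>0$. Hence, for some $y_0>0$,
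\begin{equation}\label{conc}
\Pr\nolimits_t\{a(t)>y\}\le Ce^{-cny^2}\qquad(t\in B,\ 0\le y\le y_0).
\end{equation}
Whenever $a(t)$ is small for some $t\in B$, the function $\ell/n$ is uniformly concave on $B$ and has bounded Hessian.

We abbreviate
\[
\nu=\Pn-P_{\hth},\quad a=a(\hth),\quad Y=Y(\hth),\quad
d=\{(\hth-\tth)^\top K(\theta^*)(\hth-\tth)\}^{1/2}.
\]
An expansion whose remainder is written in terms of $d$ and $a$ is deterministic. It is meant to hold for each $\theta^*\in N$, uniformly in $n$ and in the sample, as $|\hth-\theta^*|+|\tth-\theta^*|+a\to0$.

For two laws $Q$ and $P$ with Kullback--Leibler divergence $I(Q,P)$, every event $A$ satisfies the entropy inequality $Q^n(A)\le\{nI(Q,P)+\log2\}/\log\{1/P^n(A)\}$. Thus (A3) shows that, for a local sequence,
\begin{equation}\label{cons}
\hth,\tth\to\theta^*\ \text{ in probability under }Q_n^n\text{ whenever }I(Q_n,P_{\bth_n})\to0 .
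\end{equation}
In particular this holds under $\theta_n$. There $U(\theta_n)$ and $U_1(\bth_n)$ have mean zero, so concavity and (\ref{conc}) show that $\hth-\theta_n$, $\tth-\bth_n$ and $a$ are $O_p(n^{-1/2})$. It follows that $d/\delta\to1$ and $(\hth-\tth)/d\to v$ in probability, and that
\begin{equation}\label{LRalt}
LR=2\{\ell(\theta_n)-\ell(\bth_n)\}+O_p(1)=\mu^2+2\mu Z_n,\qquad Z_n\Rightarrow N(0,1).
\end{equation}
The last step is Lyapunov's theorem: $l_{\theta_n}-l_{\bth_n}$ has mean $\delta^2/2$, variance $\delta^2\{1+o(1)\}$ and third absolute moment $O(\delta^3)$.

The first lemma controls null tail probabilities.

\begin{lemma}\label{tail}
Let $\theta_{0n}\in N$ tend to $\theta^*$. There are events $G_n$ with $\Pr_{\theta_{0n}}(G_n^c)=O(e^{-z^2})$ on which $|\hth-\theta_{0n}|+|\tth-\theta_{0n}|+a\le Cz/\sqrt n$. For every $\eta\in(0,1)$ there is $c>0$ such that, uniformly in $y$,
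\[
\Pr\nolimits_{\theta_{0n}}\{G_n,\ LR+(1-\eta)nY^2+cna^2\ge y\}=O(z^pe^{-y/2}).
\]
\end{lemma}

\begin{proof}
Let $G_n$ be the event that $\hth$ and $\tth$ are interior to $B$ and $a(\theta_{0n})\le C_0z/\sqrt n$. For large $C_0$, the bound on $\Pr(G_n^c)$ follows from (A3) and (\ref{conc}). The bounds on $G_n$ follow from concavity and $|U(\theta_{0n})|\le na(\theta_{0n})$.

Cover the possible values of $\hth$ by $O(z^p)$ balls of radius $n^{-1/2}$. Let $t$ be one of the centres, and let $A_t$ be the part of the event in the lemma on which $|\hth-t|\le n^{-1/2}$. On $A_t$ we have $a(t)\le Cz/\sqrt n$ and
\[
\ell(t)-\ell(\theta_{0n})\ge\ell(\hth)-\ell(\tth)-C\ge y/2-J_t-C',\qquad
J_t=\tfrac12(1-\eta/2)nY(t)^2+cna(t)^2 .
\]
Changing the measure to $P_t^n$ gives
\[
\Pr\nolimits_{\theta_{0n}}(A_t)\le e^{C'-y/2}E_t[e^{J_t};\,a(t)\le Cz/\sqrt n].
\]
It remains to bound the expectation. Up to a factor arbitrarily close to one, $Y(t)$ is a maximum over finitely many $g\in\mathcal{V}$ of unit variance. For each of them, $\log P_te^{\lambda(g-P_tg)}\sim\lambda^2/2$ as $\lambda\to0$ and $t\to\theta^*$. Chernoff's bound therefore gives
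\[
\Pr\nolimits_t\{Y(t)>r\}\le C\exp\{-(1-\eta/4)nr^2/2\}\qquad(0\le r\le Cz/\sqrt n)
\]
for large $n$. Apply H\"older's inequality to the two factors of $e^{J_t}$, with an exponent $b>1$ for the first such that $b(1-\eta/2)<1-\eta/4$. The last display bounds the first factor, and (\ref{conc}) bounds the second if $c$ is small.
\end{proof}

By the test based on a statistic $T$ we mean the test that rejects when $T>c_n$, where $c_n$ is the smallest constant giving level $\alpha_n$.

\begin{lemma}\label{power}
Consider the test based on $T$ along a local sequence.
\begin{itemize}
\item[(i)] If $T=LR+O(nd^ka)$ for some $k\ge2$, and $z^{2k-1}=o(n^{k-1})$, then $\Pi_n\ge\Phi(\mu-z)-o(1)$. For $T=LR$ this holds without the extra condition on $z$.
\item[(ii)] Suppose that
\begin{equation}\label{form}
T=LR-2nd^3\nu g-nd^6\var g+o(nd^3a+nd^6),
\end{equation}
where $g\in\mathcal{V}$ may depend on the data, $\var g$ is bounded, and $\var g\to\tau^2/144$ in probability under $\theta_n$. Then, for every $\eta>0$,
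\begin{equation}\label{attain}
\Pi_n\ge\Phi\Bigl(\mu-z-\frac{(\tau^2+\eta)\mu^5}{288n^2}\Bigr)-o(1).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Put $b_n=z$ in case (i) and $b_n=z+z^6/n^2$ in case (ii). On $G_n$ we have $nd^{2k}=O(z^{2k}/n^{k-1})$. We use the inequalities
\[
Cnd^ka\le cna^2+\frac{C^2}{4c}nd^{2k},\qquad
2nd^3|\nu g|\le(1-\eta')nY^2+\frac{nd^6\var g}{1-\eta'} .
\]
Given $\varepsilon>0$, take $\eta'$ small and $c$ as in Lemma~\ref{tail}. In both cases
$T\le LR+(1-\eta')nY^2+cna^2+\varepsilon b_n$ on $G_n$ for large $n$. Therefore
\begin{equation}\label{small}
\Pr\nolimits_{\theta_{0n}}(T>z^2+2\varepsilon b_n)=O(z^pe^{-z^2/2-\varepsilon z/2})+O(e^{-z^2})=o(\alpha_n).
\end{equation}
As $N$ is compact and the convergent sequence $\theta_{0n}$ is arbitrary, the probability is $o(\alpha_n)$ uniformly on $N$. Thus $c_n\le\{z+o(b_n/z)\}^2$.

Under $\theta_n$ we have $nd^ka=O_p(\sqrt n\,\delta^k)=o_p(\mu)$. By (\ref{LRalt}), $\sqrt T=\mu+Z_n+o_p(1)$ in case (i), which proves that case. In case (ii), since $n\delta^6=\mu^6/n^2=o(\mu^2)$,
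\[
\sqrt T=\mu+Z_n-\{\tau^2+o_p(1)\}\mu^5/(288n^2)+o_p(1).
\]
This gives (\ref{attain}) for those $n$ with $z\le2\mu$. For the other $n$ the right side of (\ref{attain}) tends to zero.
\end{proof}

To deal with arbitrary measurable tests we need convergence in total variation. The next lemma is a simple form of the smoothing method of \cite{Davydov1998}.

\begin{lemma}\label{tv}
Let $Q_n$ be laws on $\mathcal{X}$ whose densities, on each compact set, are bounded away from zero and bounded in $C^1$. Let $V$ be a smooth, compactly supported, matrix-valued function on $\mathcal{X}$ with $j$ columns. For $h\in\mathbb{R}^j$, let $x^h$ be the sample with entries $x_i+V(x_i)h/\sqrt n$. Suppose that, under $Q_n^n$, a statistic $R_n$ converges weakly to a non-singular normal law on $\mathbb{R}^j$. Suppose also that $h\mapsto R_n(x^h)$ is $C^1$ on $|h|\le1$ with probability tending to one, and that
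\begin{equation}\label{der}
\sup_{|h|\le1}|\nabla_hR_n(x^h)-I|\to0\quad\text{in probability}.
\end{equation}
Then $R_n$ converges in total variation.
\end{lemma}

\begin{proof}
The density of $x_i^h$ differs from that of $x_i$ only on the support of $V$, and there by $O(|h|/\sqrt n)$. Their squared Hellinger distance is $O(|h|^2/n)$, so the laws of the two samples are within $C|h|$ in total variation. Let $h$ be uniform on the ball of radius $\eta<1$, independently of $x$. The laws of $R_n(x)$ and $R_n(x^h)$ are then within $C\eta$. Conditioning on $x$ and changing variables, we see from (\ref{der}) that the laws of $R_n(x^h)$ and $R_n(x)+h$ are within $o(1)$. The density of $R_n(x)+h$ at $y$ is a constant times $\Pr(|R_n-y|\le\eta)$. It converges to the density of $R+h$, where $R$ has the limiting law, and Scheff\'e's theorem applies. Finally, $R+h\to R$ in total variation as $\eta\to0$.
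\end{proof}

\section{Main result}

Fix a local sequence. We construct a law $Q_n$, outside the model, which is closer to $\mathcal{H}_0$ than $P_{\theta_n}$ but which tests of the given type cannot distinguish from $P_{\theta_n}$. The three types are treated together, with the following choices:
\[
\begin{array}{lcccc}
\text{type}&k&w_n&w&r\\[2pt]\hline
\text{Wald}&2&s_{\theta_n}&s&-\partial^2l(v,v)/2\\
\text{score}&2&s_{\bth_n}&s&\partial^2l(v,v)/2\\
\text{gradient}&3&\bigl(s_{\theta_n},\,(s_{\theta_n}-s_{\bth_n})/\delta\bigr)&\bigl(s,\,(\partial^2l)v\bigr)&-\partial^3l(v,v,v)/12
\end{array}
\]
We centre $w_n$ under $P_{\theta_n}$. The functions $w$ and $r$ are evaluated at $\theta^*$ and centred under $P_{\theta^*}$. For the gradient type we assume that $(\theta^*,v)$ is non-degenerate, so that $w$ has a non-singular covariance matrix in all three cases. By Taylor's formula or (\ref{trap}), there are vectors $b_n$ such that
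\begin{equation}\label{dec}
l_{\theta_n}-l_{\bth_n}=\delta^2/2+b_n^\top w_n+\delta^kr_n ,
\end{equation}
where $w_n\to w$ and $r_n\to r$ pointwise, with the domination supplied by (A2). Let $\rho$ be the residual of $r$ after regression on $w$. By (\ref{gt}), $\sigma^2=P_{\theta^*}\rho^2$ equals $\gamma^2/4$ when $k=2$ and $\tau^2/144$ when $k=3$.

Smooth compactly supported functions are dense in $L^2(P_{\theta^*})$, so some finite family of them is biorthogonal to $(1,w)$. Given $\varepsilon>0$, approximate $\rho$ by such a function and subtract a combination of this family. We obtain $\psi\in C_c^\infty(\mathcal{X})$, orthogonal to $1$ and $w$, with $P_{\theta^*}(\psi-\rho)^2<\varepsilon$. Subtracting a further combination, with coefficients tending to zero, gives $\psi_n$ with $P_{\theta_n}\psi_n=0$ and $P_{\theta_n}\psi_nw_n=0$. For large $n$ let $Q_n$ have density
\[
\pi(x\mid\theta_n)\{1-\delta^k\psi_n(x)\}.
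\]
Note that $Q_nw_n=0$.

We first bound the rejection probability under $Q_n$. By (\ref{dec}),
\begin{align*}
I(Q_n,P_{\bth_n})&=\delta^2/2-\delta^{2k}P_{\theta_n}\psi_nr_n+I(Q_n,P_{\theta_n})\\
&=\delta^2/2-\tfrac12\delta^{2k}\{\sigma^2-P_{\theta^*}(\psi-\rho)^2+o(1)\}.
\end{align*}
Under $Q_n$, the function $\log(dQ_n/dP_{\bth_n})$ has variance $\delta^2\{1+o(1)\}$ and third absolute moment $O(\delta^3)$. Let $\Lambda$ be its sum over the sample. Since $\bth_n\in N$ for large $n$, the probability that a test of level $\alpha_n$ rejects under $Q_n^n$ is at most
\begin{equation}\label{NP}
\alpha_ne^{z^2/2}+Q_n^n(\Lambda>z^2/2)\le
\Phi\Bigl(\mu-z-\frac{(\sigma^2-\varepsilon)\mu^{2k-1}}{2n^{k-1}}\Bigr)+o(1).
\end{equation}
Here we used the Berry--Esseen theorem and $(\mu^2-z^2)/(2\mu)\le\mu-z$. The same argument with $\psi_n=0$ shows that every test of level $\alpha_n$ satisfies
\begin{equation}\label{env}
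\Pi_n\le\Phi(\mu-z)+o(1).
\end{equation}

We next show that a test of the given type has the same rejection probability, up to $o(1)$, under $Q_n^n$ and $P_{\theta_n}^n$. We argue under $Q_n^n$; the choice $\psi_n=0$ covers $P_{\theta_n}^n$. By (\ref{cons}) we may take $\hth$ and $\tth$ to be the maximizers of $\ell$ on $B$ and on $B\cap\Theta_0$. With probability tending to one, $\ell/n$ is uniformly concave on $B$ and these maximizers are interior. Put $M(t)=P_{\theta_n}s_t$ and $\xi(t)=\sqrt n\{U(t)/n-M(t)\}$. For the three types, respectively, let
\[
R_n=\xi(\hth),\qquad R_n=\xi(\tth),\qquad R_n=\bigl(\xi(\hth),\ \{\xi(\hth)-\xi(\tth)\}/\delta\bigr).
\]
The map $M$ is the gradient of a strictly concave function on $B$. Hence $\xi(\hth)=-\sqrt nM(\hth)$ determines $\hth$. Likewise the first block $-\sqrt nM_1(\tth)$ of $\xi(\tth)$ determines $\tth$, and then $\xi(\tth)$ determines $U(\tth)$. Outside an event of vanishing probability, a test of the given type is therefore a function of $R_n$, and this function is the same under both laws.

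Because $Q_nw_n=0$, concavity gives $\hth-\theta_n=O_p(n^{-1/2})$ whenever $\hth$ occurs in $R_n$, and $\tth-\bth_n=O_p(n^{-1/2})$ whenever $\tth$ occurs. The Sobolev argument used for (\ref{conc}) applies to $\Pn-Q_n$ and yields
\begin{equation}\label{dxi}
n^{-1/2}\sup_B|\partial\xi|=O_p(n^{-1/2}+\delta^k)=o_p(\delta).
\end{equation}
We may thus replace $\hth$ and $\tth$ in $R_n$ by $\theta_n$ and $\bth_n$. This gives
\[
R_n=\sqrt n\,\Pn w_n+o_p(1)\Rightarrow N(0,P_{\theta^*}ww^\top).
\]

To apply Lemma~\ref{tv}, choose $V$ with $P_{\theta^*}\{(\nabla_xw)V\}=I$. This is possible, for otherwise a non-trivial combination of the components of $w$ would have zero gradient on the connected set $\mathcal{X}$, and hence zero variance. Replacing $x$ by $x^h$, $|h|\le1$, changes $\ell/n$ by $O(n^{-1/2})$ in $C^2(B)$. By the implicit function theorem, with probability tending to one, $\hth$ and $\tth$ are smooth in $h$ with derivatives $O(n^{-1/2})$. The bound (\ref{dxi}) holds uniformly in $h$, so their dependence on $h$ contributes $o_p(1)$ to $\nabla_hR_n$. For fixed $t$,
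\[
\nabla_h\xi(t)=\frac1n\sum_{i=1}^n\nabla_xs_t(x_i^h)V(x_i).
\]
As $V$ has compact support, this converges in probability to $P_{\theta^*}\{(\nabla_xs_t)V\}$ in $C^1(B)$, uniformly in $h$. For the gradient type we also have $(\hth-\tth)/\delta\to v$ uniformly in $h$. Hence $\nabla_hR_n\to P_{\theta^*}\{(\nabla_xw)V\}=I$, which is (\ref{der}). By Lemma~\ref{tv}, the laws of $R_n$ under $Q_n^n$ and $P_{\theta_n}^n$ have the same limit in total variation. The right side of (\ref{NP}) therefore bounds the power at $\theta_n$ of every test of the given type.

Finally we construct a test that attains the bound for $k=3$, assuming that all directions are non-degenerate. For $t$ and $u$ near each other and near $N$, regress $l_t-l_u$ on $1,s_t,s_u$ in $L^2(P_t)$:
\[
l_t-l_u=\beta_0+\beta_1^\top s_t+\beta_2^\top s_u+\rho_{t,u}.
\]
Evaluate the coefficients at $(t,u)=(\hth,\tth)$, write $\widehat\rho=\rho_{\hth,\tth}$, and set
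\begin{equation}\label{Tstar}
S^*=2n\beta_0+2\beta_2^\top U(\tth)-nP_{\hth}\widehat\rho^{\,2}.
\end{equation}
Put $S^*=0$ where the regression is undefined or not unique. This statistic is of gradient type, and $U(\hth)=0$ gives
\[
S^*=LR-2n\nu\widehat\rho-nP_{\hth}\widehat\rho^{\,2}.
\]
Let $\widehat v=(\hth-\tth)/d$. From $U_1(\hth)=U_1(\tth)=0$ we get $(K\widehat v)_1=o(1)$, so $\widehat v$ approaches the compact set of directions at $\theta^*$. The Gram matrix of $1$, $s_{\hth}$ and $(s_{\hth}-s_{\tth})/d$ thus has a bounded inverse. By (\ref{trap}), $\widehat\rho/d^3$ is the residual, on these functions, of
\[
-\tfrac12\int_0^1y(1-y)\,\partial^3l_{\tth+y(\hth-\tth)}(\widehat v,\widehat v,\widehat v)\,dy .
\]
Let $g\in\mathcal{V}$ be the residual of $-\partial^3l(\widehat v,\widehat v,\widehat v)/12$ on $1,s,(\partial^2l)\widehat v$, all taken at $\theta^*$. The coefficients of the two regressions are bounded and differ by $o(1)$. Moreover $\nu(\partial^jl_\theta-\partial^jl_{\theta^*})=O(|\theta-\theta^*|a)$ for $1\le j\le3$. It follows that
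\[
\nu\widehat\rho=d^3\nu g+o(d^3a),\qquad P_{\hth}\widehat\rho^{\,2}=d^6\{\var g+o(1)\}.
\]
Along a local sequence $\widehat v\to v$ in probability, so $\var g\to\tau^2/144$, and Lemma~\ref{power}(ii) applies. We have proved the following theorem.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$. For every local sequence and every $\eta>0$, the following hold for tests of level $\alpha_n$.
\begin{itemize}
\item[(a)] Every test of Wald type or of score type satisfies
\[
\Pi_n\le\Phi\Bigl(\mu-z-\frac{(\gamma^2-\eta)\mu^3}{8n}\Bigr)+o(1).
\]
\item[(b)] If the direction of the sequence is non-degenerate, every test of gradient type satisfies
\[
\Pi_n\le\Phi\Bigl(\mu-z-\frac{(\tau^2-\eta)\mu^5}{288n^2}\Bigr)+o(1).
\]
\item[(c)] If all directions are non-degenerate, the constant in (b) is best possible. The test based on (\ref{Tstar}), which is of gradient type and does not depend on the alternative, satisfies (\ref{attain}).
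\end{itemize}
\end{theorem}

At the critical rate the two bounds determine the limit.

\begin{corollary}
Assume (A1)--(A3) and that all directions are non-degenerate. If $z^5/n^2\to\lambda<\infty$ and $\mu-z\to h\in\mathbb{R}$ along a local sequence, then the largest limiting power of a test of gradient type is $\Phi(h-\lambda\tau^2/288)$, while the likelihood ratio test has limiting power $\Phi(h)$.
\end{corollary}

\section{Power comparisons between the tests}

In view of (\ref{env}), call a test of level $\alpha_n$ \emph{efficient} if $\Pi_n=\Phi(\mu-z)+o(1)$ along every local sequence. The likelihood ratio test is efficient by Lemma~\ref{power}(i). We now show that the gradient statistic itself, in a suitable parameterization, is efficient in the whole range left open by Theorem~\ref{main}(b). Non-degeneracy is not needed for this.

By (\ref{mD}), $(\bth_1(\theta),m(\theta))$ is a system of coordinates near $N$. Write $D(\theta)=\mathcal{D}(\bth_1,m)$, so that $2\mathcal{D}=m^\top K_{22.1}^{-1}m+O(|m|^3)$, and define
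\begin{equation}\label{phi}
\phi(\theta)=2\int_0^1(\nabla_m\mathcal{D})\bigl(\bth_1(\theta),\,y\,m(\theta)\bigr)\,dy .
\end{equation}
This function is smooth, and
\begin{equation}\label{phiprop}
m(\theta)^\top\phi(\theta)=2D(\theta),\qquad \phi(\theta)=\theta_2-\theta_{20}+O(|\theta_2-\theta_{20}|^2).
\end{equation}
When $\theta_2$ is scalar it is simply $2D/m$. Cutting off the remainder in (\ref{phiprop}) outside a thin neighbourhood of $N$ makes $(\theta_1,\phi)$ a parameterization of the whole model. It depends on neither $n$ nor $\alpha_n$. Its Jacobian matrix on $\Theta_0$ is the identity, so the corresponding gradient statistic is
\[
S_T^\phi=U_2(\tth)^\top\phi(\hth).
\]

To compare it with $LR$, put $t=\hth$, $\bar u=\bth(t)$, $F(\theta)=P_t(l_\theta-l_t)$ and $H(\theta)=\nu(l_\theta-l_t)$. Then $\{\ell(\theta)-\ell(t)\}/n=F(\theta)+H(\theta)$ and $\partial F(t)=\partial H(t)=0$. The derivatives of $H$ of orders one to four are at most $a$, so $\partial H(\tth)=O(da)$. The first block of $\partial F$ is zero at $\bar u$ and is $O(da)$ at $\tth$. By concavity,
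\begin{equation}\label{ubar}
\tth-\bar u=O(da).
\end{equation}
Let $e$ be the vector with blocks $0$ and $\phi(t)-(t_2-\theta_{20})$; thus $e=O(d^2)$. For a function $f$ put
\[
\mathcal{E}(f,u)=\partial f(u)^\top(t-u+e)-2\{f(t)-f(u)\}.
\]
Since $U_1(\tth)=0$, we have $(S_T^\phi-LR)/n=\mathcal{E}(F,\tth)+\mathcal{E}(H,\tth)$. The trapezoidal rule gives $\mathcal{E}(H,\tth)=O(d^3a)$, and (\ref{phiprop}) gives $\mathcal{E}(F,\bar u)=0$. For $u$ between $\bar u$ and $\tth$, the gradient of $\mathcal{E}(F,u)$ in $u$ is
\[
\partial F(u)+\partial^2F(u)(t-u+e)=\partial F(t)+O(d^2)=O(d^2).
\]
Together with (\ref{ubar}), this proves
\[
S_T^\phi=LR+O(nd^3a).
\]
Lemma~\ref{power}(i), with $k=3$, shows that the test is efficient when $z^5=o(n^2)$.

The same estimates give $LR=-2n\{F(\tth)+H(\tth)\}=2nD(\hth)+O(nd^2a)$ and $U_2(\tth)/n=m(t)+O(da)$. The gradient of $\mathcal{D}$ is $O(d)$ at the points involved. Hence the Wald-type statistic $2nD(\hth)$ and the score-type statistic $2n\mathcal{D}(\tth_1,U_2(\tth)/n)$, set to zero where undefined, both equal $LR+O(nd^2a)$. They give efficient tests when $z^3=o(n)$.

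For the converses, take $\theta_n$ on the ray from $\theta^*$ along $v$, with $\mu=z$. An efficient test has power tending to $1/2$. Theorem~\ref{main} excludes this unless $\gamma^2z^3/n\to0$ in case (a), and unless $\tau^2z^5/n^2\to0$ in case (b). Since $z^2\sim2\log(1/\alpha_n)$, we obtain the following result.

\begin{theorem}\label{compare}
Assume (A1)--(A3), and let $\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$.
\begin{itemize}
\item[(a)] The gradient test in the parameterization (\ref{phi}), with its exact critical value, is efficient if $\log(1/\alpha_n)=o(n^{4/5})$. If some non-degenerate direction at a relative interior point of $N$ has $\tau>0$, this condition is necessary for any test of gradient type to be efficient.
\item[(b)] Efficient tests of Wald type and of score type exist if $\log(1/\alpha_n)=o(n^{2/3})$. If some direction at a relative interior point of $N$ has $\gamma>0$, this condition is necessary for either type.
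\end{itemize}
\end{theorem}

Suppose that there is a direction as in (a). The differences between the tests then become as large as they can be:
\begin{itemize}
\item if $n^{2/3}\ll\log(1/\alpha_n)\ll n^{4/5}$, then at $\mu=z+\gamma^2z^3/(16n)$ in that direction the power of $S_T^\phi$ tends to one, while that of every test of Wald or score type tends to zero;
\item if $n^{4/5}\ll\log(1/\alpha_n)\ll n$, then at $\mu=z+\tau^2z^5/(576n^2)$ the power of the likelihood ratio test tends to one, while that of every test of gradient type tends to zero.
\end{itemize}

As an example with a nuisance parameter, consider testing the location of a Cauchy law of unknown scale. Assumptions (A1) and (A2) are immediate. The likelihood has a single stationary point \citep{Copas1975}, and the restricted log-likelihood is strictly concave in the logarithm of the scale, so (A3) follows from (\ref{conc}). A M\"obius transformation \citep{McCullagh1996} turns the log-density, up to a term free of the parameter, into
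\[
\log(1-|\zeta|^2)+2\sum_{j\ge1}j^{-1}\operatorname{Re}(\zeta^je^{-ij\omega}),\qquad|\zeta|<1.
\]
Here $\theta^*$ corresponds to $\zeta=0$, where the angle $\omega$ is uniform and $K=2I$. After a rotation $v=(2^{-1/2},0)^\top$. Then $s$ spans $\cos\omega$ and $\sin\omega$, and $(\partial^2l)v$ spans $\cos2\omega$ and $\sin2\omega$ modulo constants. Also $\partial^2l(v,v)=\cos2\omega-1$ and $\partial^3l(v,v,v)=\sqrt2\cos3\omega$. Every direction is therefore non-degenerate, with $\gamma^2=1/2$ and $\tau^2=1$.

\section{One-parameter families}

Let $p=1$ and $N=\{\theta_0\}$, and suppose that $\Theta$ is an interval on which $\gamma>0$. Primes denote derivatives in $\theta$. Put $\kappa=P_\theta l_\theta'''$, and let $\beta$ be the coefficient of $l_\theta''$ in the regression of $l_\theta'''$ on $1,l_\theta',l_\theta''$. The residual of this regression, $l^\perp$ say, has variance $K^3\tau^2$.

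The coefficient $\tau$ vanishes identically if and only if the model is a curve in a two-parameter exponential family. Indeed, if $\tau\equiv0$ then, for each $x$, the function $\theta\mapsto l'_\theta(x)$ solves one and the same inhomogeneous linear differential equation of second order. Hence $l_\theta-l_{\theta_0}$ lies in the span of $1$, $l'_{\theta_0}$ and $l''_{\theta_0}$. The converse follows by counting dimensions. One-parameter exponential families, from which \cite{LF2012} take their examples, have $\gamma=\tau=0$ and show neither of the losses found here.

The \emph{equal-tailed} gradient test uses separate critical values for $S_T$ on $\{\hth>\theta_0\}$ and $\{\hth<\theta_0\}$. Each is the smallest one that gives null probability at most $\alpha_n/2$. We look for a parameterization in which this test attains the constant of Theorem~\ref{main}.

Let $S(\theta)=(\theta-\theta_0)m(\theta)$, and evaluate $K$, $\kappa$, $\beta$ and the derivatives of $l$ at $\theta_0$. By (\ref{trap}), the smooth function $S-2D$ equals $\kappa(\theta-\theta_0)^3/6+O(|\theta-\theta_0|^4)$. On each side of $\theta_0$, define an increasing function $G$ near zero by $G(S(\theta))=2D(\theta)$. Then
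\[
G'(S(\theta))=\frac{2D'(\theta)}{S'(\theta)}=1-\frac{\kappa(\theta-\theta_0)}{4K}+O(|\theta-\theta_0|^2).
\]
Put $\Delta=\hth-\theta_0$. Since $\nu l'_{\hth}=0$, we have $\nu l'=-\Delta\nu l''+o(da)$. Also $S_T/n=S(\hth)+\Delta\nu l'$, which is the value of $S$ at a point $\theta_0+\Delta\{1+O(a)\}$. The mean value theorem and (\ref{trap}) give, respectively,
\begin{align*}
G(S_T/n)&=2D(\hth)+\{1-\kappa\Delta/(4K)+o(d)\}\Delta\nu l',\\
LR/n&=2D(\hth)+\Delta\nu l'-\Delta^3\nu l'''/6+o(d^3a).
\end{align*}
Writing $T_0=nG(S_T/n)$ and subtracting, we find
\[
T_0=LR+\frac{n\Delta^3}{6}\,\nu\Bigl(l'''+\frac{3\kappa}{2K}\,l''\Bigr)+o(nd^3a).
\]
Suppose that
\begin{equation}\label{cond}
\beta+\frac{3\kappa}{2K}=0 .
\end{equation}
As $\nu l'=o(a)$, the function in parentheses may then be replaced by $l^\perp$. Since $T_0=nd^2\{1+o(1)\}$, the statistic $T=T_0-\tau^2T_0^3/(144n^2)$ satisfies (\ref{form}) with
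\[
g=-\operatorname{sign}(\Delta)\,l^\perp/(12K^{3/2}),\qquad\var g=\tau^2/144 .
\]
On each side of $\theta_0$, $T$ is an increasing function of $S_T$ for small $S_T/n\ge0$, and we extend it to an increasing function of all values of $S_T$. The probability in (\ref{small}) is $o(\alpha_n)$, so for large $n$ the equal-tailed test rejects whenever $T>z^2+2\varepsilon b_n$. The proof of Lemma~\ref{power}(ii) now shows that it satisfies (\ref{attain}).

It remains to arrange (\ref{cond}). Affine changes of parameter do not affect $S_T$, so consider a new parameter $\varphi(\theta)$ with $\varphi'(\theta_0)=1$. By the chain rule, $K$ is unchanged at $\theta_0$, $\beta$ becomes $\beta-3\varphi''$, and $\kappa$ becomes $\kappa+3K\varphi''$. The left side of (\ref{cond}) thus increases by $3\varphi''/2$. This proves our last theorem.

\begin{theorem}\label{scalar}
Let $p=1$ and $\gamma>0$ on the interval $\Theta$. Assume (A1)--(A3), and let $\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$. Let $\varphi$ be an increasing solution of
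\begin{equation}\label{ode}
\frac{\varphi''(\theta)}{\varphi'(\theta)}=-\frac{2\beta(\theta)}{3}-\frac{\kappa(\theta)}{K(\theta)} .
\end{equation}
Then the equal-tailed gradient test in the parameterization $\varphi$ satisfies (\ref{attain}) along every local sequence, and so attains the bound of Theorem~\ref{main}(b). The same $\varphi$ serves for every null value at which (A3) holds.
\end{theorem}

In each of the following examples, symmetry gives $\beta=\kappa=0$ and makes the two critical values equal. The ordinary gradient test, with its exact critical value, is then optimal among tests of gradient type.
\begin{enumerate}
\item Cauchy location, unit scale. With $x-\theta=\tan(\omega/2)$, the angle $\omega$ is uniform, $l'=\sin\omega$, $l''=-(1+2\cos\omega+\cos2\omega)/2$ and $l'''=-(3\sin\omega+3\sin2\omega+\sin3\omega)/2$. Hence $\gamma^2=5/2$ and $\tau^2=10$. The leading losses in Theorem~\ref{main} are $5\mu^3/(16n)$ and $5\mu^5/(144n^2)$; at $n=100$ and $\mu=5$ these expressions equal $0.39$ and $0.011$. To check (A3), note that $\pi(x\mid\theta)/\pi(x\mid\theta_0)$ is at most $1+(x-\theta_0)^2$ and vanishes as $|\theta|\to\infty$. By dominated convergence, $\{|\theta-\theta_0|\ge\eta\}$ is covered by finitely many sets on each of which the supremum of the fourth root of this ratio has mean less than one. Markov's inequality completes the check.
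\item Logistic location, unit scale. Here $u=\tanh\{(x-\theta)/2\}$ is uniform on $(-1,1)$, $l'=u$, $l''=(u^2-1)/2$ and $l'''=(u^3-u)/2$. Hence $\gamma^2=1/5$ and $\tau^2=27/175$. Assumption (A3) follows from concavity and (\ref{conc}).
\item Trivariate normal with identity covariance and mean $(\cos\theta,\sin\theta,b\theta)^\top$, $b>0$. Then $\gamma=1/(1+b^2)$ and $\tau/\gamma=b/(1+b^2)$, which are the curvature and the torsion of the helix. Assumption (A3) holds because $\hth$ gives the point of the helix nearest to the sample mean.
\end{enumerate}

\section{Discussion}

The Wald and score statistics approximate the integral of the score from one end of the segment joining $\tth$ to $\hth$, and their error is measured by curvature. The gradient statistic uses both ends, so curvature cancels and torsion remains. Theorem~\ref{main} shows that, in non-degenerate models, nothing better can be made of the same ingredients. This is consistent with \cite{LF2012}, whose comparison is at a fixed level.

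The bound also covers the estimator of \cite{Firth1993}, although that estimator need not be a function of $\hth$. Suppose $\hth$ is replaced by a root of $U(\theta)+A(\theta)=0$ satisfying (A3), with $A$ smooth and non-random. The proof of Theorem~\ref{main}(b) is unchanged, except that the estimator is recovered from $\xi$ through the map $M+A/n$, which is injective on $B$ for large $n$. The parameterization that removes the $n^{-1}$ bias of $\hth$ solves $\varphi''/\varphi'=-(\kappa+2P_\theta l'l'')/K$. It agrees with (\ref{ode}) only when $\beta=3P_\theta l'l''/K$.

The barrier at $n^{4/5}$ comes from the point at which the score is evaluated. With $\Delta=\hth-\tth$, consider
\[
T=\tfrac32\Delta^\top U(\tth+\Delta/3)+nP_{\hth}\bigl\{2(l_{\hth}-l_{\tth})-\tfrac32\Delta^\top s_{\tth+\Delta/3}\bigr\},
\]
which also uses the two estimators and a single value of the score. Radau's rule $\int_0^1f\approx\frac34f(1/3)+\frac14f(1)$ is exact for quadratics, so $T=LR+O(nd^4a)$. By Lemma~\ref{power}(i), this test is efficient when $\log(1/\alpha_n)=o(n^{6/7})$.

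Three restrictions should be kept in mind. The positive results use exact critical values, and say nothing about the relative accuracy of the chi-square approximation at these levels. Versions of $W$ and $S_R$ that use observed information are in general outside the three classes. Finally, the lower bounds need continuous data: on a finite sample space the single number $U(\theta_0)$ may determine all the cell counts, and then every test depending on the counts is of score type.

\end{document}
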